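\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\X}{\mathbb X}
\newcommand{\U}{\mathbb U}
\newcommand{\Y}{\mathbb Y}
\newcommand{\T}{\mathbb T}
\newcommand{\W}{\mathbb W}
\newcommand{\M}{\mathbf M}
\newcommand{\Ca}{\mathbf C}
\newcommand{\R}{\mathcal R}
\newcommand{\Lim}{\mathbf L}
\newcommand{\Op}{\mathbf T}
\newcommand{\one}{\mathbf 1}
\newcommand{\Lab}{\mathsf{Lab}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Robust reachability and co-safe temporal logic control of general Markov decision processes:\\ a short proof by averaged policy refinement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Controllers for Markov decision processes over uncountable spaces are usually designed on an abstraction. Haesaert, Soudjani and Abate considered models over Polish spaces that are in an $(\eps,\delta)$-probabilistic simulation relation. They showed that a Bellman recursion on the abstraction, which shrinks the target by $\eps$ and subtracts $\delta$ at each step, gives a reachability probability that some controller guarantees on the concrete model. We give a short proof of this theorem under the same assumptions. Our controller does not run a copy of the abstraction. It is a randomised, time-varying Markov policy obtained by averaging the interface function, and the bound follows by summing two one-step inequalities. The same argument covers unbounded horizons and syntactically co-safe temporal logic.
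\end{abstract}

\section{Introduction}

Software that controls a physical process has to cope with continuous variables and with noise. When the process is safety critical, one wants a guaranteed probability that the controlled system meets its specification. Such probabilities can rarely be computed on the model itself. They are computed on a simpler model, and a theorem is needed to carry them back.

For general Markov decision processes (gMDPs) over Polish spaces, this theorem is due to Haesaert, Soudjani and Abate \cite[Theorem~1]{HSA}. It assumes that the transitions of the two models can be coupled so that related states stay related with probability at least $1-\delta$. It concludes that a reachability recursion on the abstract model, reduced by $\delta$ at each step, gives a probability that a controller for the concrete model can guarantee.

The purpose of this paper is to prove the theorem more simply. We push the initial coupling forward in time, discard the mass that leaves the relation, and collect the mass $g_t$ that arrives at the target at time $t$. At each concrete state, the policy applies the average of the inputs proposed by the remaining mass. Two one-step inequalities then give
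\[
\text{robust abstract value}\ \le\ \sum_{t\le N} g_t\ \le\ \text{concrete reachability probability}.
\]
Apart from integration against kernels, the proof uses only the existence of ordinary conditional distributions. We also obtain the extensions in \cite{HSA} to unbounded horizons, to output errors, and to syntactically co-safe linear temporal logic (scLTL). The separate upper bound \cite[Theorem~2]{HSA} is not treated here.

\smallskip
\noindent\textbf{Related Work.}
The proof in \cite{HSA} has three layers. The first is the control refinement theorem of \cite{HSA-SIAM}. It conditions the coupling kernel on the next concrete state, measurably in all parameters, and builds a controller that uses this conditional kernel to simulate the abstract model. The second is a reach-avoid recursion for the resulting closed loop on pairs of states. The third is a pointwise comparison of that recursion with the abstract one. For scLTL, a further theorem shows that simulation relations survive a product with an automaton. The later treatments that we know also work with a joint process of abstract and concrete states: a coupling gMDP in \cite{HS}, a product game in \cite{Zhong}, and an online state mapping in \cite{Schoen}.

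Our proof needs no refinement theorem, no conditioning of the coupling kernel, no value functions on pairs of states, and no simulation relation between products. From \cite{HSA} we keep the elementary estimate \eqref{eq:lift} below, which we reprove.

The tools that replace these layers are classical. Defining a Markov policy as the conditional law of the input given the state is the device of Derman and Strauch \cite{DS}; see \cite[Ch.~8]{BS} for Borel spaces. Applied after the theorem of \cite{HSA}, it would already show that a Markov policy suffices. Our observation is that, applied first, it makes the simulating controller unnecessary. Summing Bellman inequalities against forward measures is the weak duality argument of the linear programming approach to control \cite{HL}. Occupation measures have been used for robust synthesis on an abstraction in \cite{HNS}, and sub-probability measures carried by the relation appear in \cite{Schoen}.

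\medskip
Section~\ref{sec:problem} fixes the models and the problem. Section~\ref{sec:reach} states the results for reachability and Section~\ref{sec:logic} those for scLTL. Section~\ref{sec:toy} illustrates the construction. Complete proofs are in the appendix.

\section{Problem statement: robust control from an abstraction}\label{sec:problem}

\subsection{Preliminaries and notations}

As in \cite{HSA}, state, input and output spaces are nonempty Polish spaces. We write $\mathcal P(\X)$ for the Borel probability measures on $\X$, and $\gamma(f):=\int f\,d\gamma$. A function on one factor of a product is also regarded as a function on the product.

Functions and kernels are universally measurable unless they are said to be Borel. This class is closed under composition and under integration against kernels, and iterated integrals obey the usual rules \cite[Props.~7.44--7.46]{BS}. We use conditional distributions in the following form.

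\begin{quote}
\textbf{(CD)} A finite Borel measure $m$ on $\X\times\U$ with marginal $m_\X$ can be written as $m(dx,du)=\nu(du\mid x)\,m_\X(dx)$ for a Borel map $\nu:\X\to\mathcal P(\U)$.
\end{quote}

After normalisation this is \cite[Cor.~7.27.2]{BS}. For $m=0$ any constant $\nu$ will do.

\subsection{General Markov decision processes and control strategies}

\begin{definition}[gMDP]
A gMDP $\M=(\X,\pi,\T,\U,h,\Y)$ consists of a state space $\X$, an initial law $\pi\in\mathcal P(\X)$, a Borel transition kernel $\T(\cdot\mid x,u)\in\mathcal P(\X)$ with inputs $u\in\U$, and a Borel map $h$ from $\X$ to an output space $\Y$ with metric $\mathbf d_\Y$.
\end{definition}

For a random input with law $\lambda\in\mathcal P(\U)$, put $\T(\cdot\mid x,\lambda):=\int\T(\cdot\mid x,u)\,\lambda(du)$.

\begin{definition}[Markov policy]
A Markov policy is a sequence $\mu=(\mu_0,\mu_1,\ldots)$ of maps $\mu_t:\X\to\mathcal P(\U)$. It generates the Markov chain with $x(0)\sim\pi$ and $x(t+1)\sim\T(\cdot\mid x(t),\mu_t(x(t)))$. It is time-homogeneous if all $\mu_t$ are the same map, which is then also called $\mu$.
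\end{definition}

A \emph{control strategy} $\Ca$ may also keep an internal state. It updates this state from the observed state of $\M$ and uses it to choose the law of the input. A Markov policy is a control strategy that stores only the time and the current state. The law of the controlled process is denoted by $\mathbb P_{\Ca\times\M}$.

\subsection{Path properties and problem statement}

For a Borel set $K\subset\Y$, the event $\lozenge^{\le N}K$ is that $h(x(t))\in K$ for some $t\in\{0,\ldots,N\}$. The union of these events over $N$ is $\lozenge K$. A Borel labelling $\Lab:\Y\to\Sigma$ into a finite alphabet turns a path into the word $\omega$ with letters $\omega(t)=\Lab(h(x(t)))$. We write $\omega\models\psi$ if this word satisfies the scLTL formula $\psi$.

\begin{problem}
From a policy for an abstract gMDP $\M_1$, compute a number $r$ such that every gMDP $\M_2$ that simulates $\M_1$ with a given accuracy can be controlled to satisfy $\lozenge^{\le N}K$, $\lozenge K$ or $\psi$ with probability at least $r$.
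\end{problem}

\section{Bounding reachability using $(\eps,\delta)$-probabilistic simulation relations}\label{sec:reach}

\subsection{Approximate simulation relations for gMDPs}

Let $\M_i=(\X_i,\pi_i,\T_i,\U_i,h_i,\Y)$, $i=1,2$, be gMDPs, and let $\eps\ge0$ and $\delta\in[0,1]$. The next two definitions come from \cite{HSA,HSA-SIAM}.

\begin{definition}[$\delta$-lifting]
Let $\R\subset\X_1\times\X_2$ be Borel. A $\delta$-lifting of $\Delta\in\mathcal P(\X_1)$ and $\Theta\in\mathcal P(\X_2)$ is a measure $\W\in\mathcal P(\X_1\times\X_2)$ with marginals $\Delta$ and $\Theta$ and with $\W(\R)\ge1-\delta$.
\end{definition}

\begin{definition}[$(\eps,\delta)$-probabilistic simulation relation]
We write $\M_1\preceq_\eps^\delta\M_2$ if there are a Borel relation $\R\subset\X_1\times\X_2$, a Borel interface $\mathcal U_v:\U_1\times\X_1\times\X_2\to\mathcal P(\U_2)$ and a Borel kernel $\W_\T$ such that:
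\begin{description}
\item[APS1.] $\mathbf d_\Y(h_1(x_1),h_2(x_2))\le\eps$ for all $(x_1,x_2)\in\R$;
\item[APS2.] for all $z=(x_1,x_2)\in\R$ and $u_1\in\U_1$, the measure $\W_\T(\cdot\mid u_1,z)$ is a $\delta$-lifting of $\T_1(\cdot\mid x_1,u_1)$ and $\T_2(\cdot\mid x_2,\mathcal U_v(u_1,z))$;
\item[APS3.] $\pi_1$ and $\pi_2$ have a $\delta$-lifting $\W_\pi$.
\end{description}
\end{definition}

\subsection{$\delta$-Robust probabilistic reachability}

Fix a Borel set $K\subset\Y$ and put $K_i:=h_i^{-1}(K)$. Let $\Lim(a):=\min(1,\max(0,a))$. For $\sigma:\X_1\to\mathcal P(\U_1)$ and $V:\X_1\to[0,1]$, the robust operator and the robust probability of \cite{HSA} are
\begin{align}
\Op_\delta^\sigma(V)(x_1)&:=\Lim\Big(\int\max(\one_{K_1},V)\,d\T_1(\cdot\mid x_1,\sigma(x_1))-\delta\Big),\label{eq:op}\\
r(V)&:=\Lim\Big(\int\max(\one_{K_1},V)\,d\pi_1-\delta\Big).\label{eq:r}
\end{align}

\begin{theorem}\label{thm:main}
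Let $\M_1\preceq_0^\delta\M_2$ and let $\mu$ be a Markov policy for $\M_1$. For a horizon $N\ge0$, set $V_N:=0$ and $V_t:=\Op_\delta^{\mu_t}(V_{t+1})$ for $t=N-1,\ldots,0$. There is a Borel Markov policy $\nu$ for $\M_2$, the same for all $N$, such that
\[
\mathbb P_{\nu\times\M_2}(\lozenge^{\le N}K)\ \ge\ r(V_0).
\]
\end{theorem}

This contains \cite[Theorem~1]{HSA}, which asks for some control strategy with this guarantee. Since $\mu$ is arbitrary, the theorem covers any policy that maximises each step of the recursion, called an optimal robust policy there.

The policy $\nu$ is built from sub-probability measures $\gamma_t$ on $\R$, which hold the coupled mass that has neither left $\R$ nor reached the target before time $t$. Each pair $(x_1,x_2)$ proposes an input for $\M_2$, by passing $\mu_t(x_1)$ through the interface. The law $\nu_t(x_2)$ is the conditional average of these proposals under $\gamma_t$, given $x_2$. This construction involves neither the value functions nor the horizon, so we may let $N$ tend to infinity.

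\begin{corollary}\label{cor:infinite}
In Theorem~\ref{thm:main}, suppose that $\mu$ is time-homogeneous. Then the functions $(\Op_\delta^\mu)^N(0)$ increase to a limit $V$, and $\mathbb P_{\nu\times\M_2}(\lozenge K)\ge r(V)$.
\end{corollary}

\subsection{$(\eps,\delta)$-Robust probabilistic reachability}

Let $K^\eps\subset\Y$ be any Borel set such that $y\in K^\eps$ and $\mathbf d_\Y(y,y')\le\eps$ imply $y'\in K$.

\begin{corollary}\label{cor:eps}
Theorem~\ref{thm:main} and Corollary~\ref{cor:infinite} hold for $\M_1\preceq_\eps^\delta\M_2$ if $K_1:=h_1^{-1}(K^\eps)$ is used in \eqref{eq:op} and \eqref{eq:r}.
\end{corollary}

\section{Temporal logic control using $(\eps,\delta)$-probabilistic simulation relations}\label{sec:logic}

A deterministic finite automaton (DFA) $(Q,q_0,\Sigma,F,\tau)$ has a finite set of locations $Q$, an initial location $q_0$, accepting locations $F\subset Q$, and a transition map $\tau:Q\times\Sigma\to Q$. For every scLTL formula $\psi$ there is a DFA whose run on $\omega$ visits $F$ exactly when $\omega\models\psi$ \cite{KV}. We fix such a DFA and use nothing else about scLTL. As in \cite{TMKA}, the controller will keep track of its location.

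An abstract state determines the concrete output only up to $\eps$. The possible successors of a location $q$ therefore form the nonempty set
\[
\bar\tau(q,x_1):=\{\tau(q,\Lab(y)) : y\in\Y,\ \mathbf d_\Y(y,h_1(x_1))\le\eps\}.
\]
For $V:\X_1\times Q\to[0,1]$ and $\sigma:\X_1\times Q\to\mathcal P(\U_1)$, define as in \cite{HSA}
\begin{align*}
\underline V(x_1,q)&:=\min_{q'\in\bar\tau(q,x_1)}\max\big(\one_F(q'),V(x_1,q')\big),\\
\Op_{\eps,\delta}^\sigma(V)(x_1,q)&:=\Lim\Big(\int\underline V(x_1',q)\,\T_1(dx_1'\mid x_1,\sigma(x_1,q))-\delta\Big),\\
r^{\eps,\delta}(V)&:=\Lim\Big(\int\underline V(x_1,q_0)\,\pi_1(dx_1)-\delta\Big).
\end{align*}
These integrals exist. Indeed, each set $\{x_1:q'\in\bar\tau(q,x_1)\}$ is the projection of a Borel subset of $\X_1\times\Y$, and such projections are universally measurable \cite[Ch.~7]{BS}.

\begin{theorem}\label{thm:logic}
Let $\M_1\preceq_\eps^\delta\M_2$ and let $\mu$ be a sequence of maps $\mu_t:\X_1\times Q\to\mathcal P(\U_1)$. There is a control strategy $\Ca$ for $\M_2$, storing only the time, the current state and the DFA location, such that
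\[
\mathbb P_{\Ca\times\M_2}(\omega\models\psi)\ \ge\ r^{\eps,\delta}(V)
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $V=V_0$, where $N\ge 0$, $V_N=0$ and $V_t=\Op_{\eps,\delta}^{\mu_t}(V_{t+1})$ for $t<N$;
\item[(b)] $\mu$ is time-homogeneous and $V=\lim_N(\Op_{\eps,\delta}^\mu)^N(0)$;
\item[(c)] $\mu$ is time-homogeneous, $\delta>0$, and $V$ is any fixed point of $\Op_{\eps,\delta}^\mu$.
\end{enumerate}
\end{theorem}

The limit in (b) is the least fixed point, by monotone convergence. The bound is phrased for a general fixed point in \cite[Sect.~4]{HSA}, but for $\delta=0$ it has to be read as in (b). In that case $V\equiv1$ is a fixed point with $r^{\eps,0}(V)=1$, even if $\psi$ is unsatisfiable. For $\delta>0$, uniqueness of robust fixed points is known from \cite{HS}. We give a direct argument for (c).

\section{Toy example}\label{sec:toy}

Take $\eps=\delta=0$ and $N=1$. Both models have two absorbing states, a goal and a sink. The goal has output $1$, all other states have output $0$, and $K=\{1\}$. The model $\M_1$ has a single input and starts in $a$ or $b$ with equal probability. It moves to the goal with probability $0.9$ from $a$ and $0.5$ from $b$, and otherwise to the sink. The model $\M_2$ starts in $s$. Under the input $u\in(0,1)$ it moves to the goal with probability $u$, and otherwise to the sink.

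Relate goal to goal, sink to sink, and both $a$ and $b$ to $s$. Let the interface propose $u=0.9$ at $(a,s)$ and $u=0.5$ at $(b,s)$. Then $\M_1\preceq_0^0\M_2$ and $r(V_0)=0.7$. The measure $\gamma_0$ is uniform on these two pairs, so $\nu_0(s)$ picks each proposal with probability $1/2$. It reaches the goal with probability $0.7$.

This is less than $V_0(a)=0.9$, although $a$ is related to $s$. A pointwise comparison of values, as in \cite{HSA}, would therefore fail for $\nu$. The theorem needs the comparison only after integration against $\gamma_t$, and this is why the controller can do without the abstract state.

\section{Conclusions}

The robust lower bounds of \cite{HSA} for reachability and scLTL follow from one sequence of forward measures and two telescoping inequalities. The resulting policy is in general randomised and time-varying, and it depends on the initial laws. Evaluating it requires the measures $\gamma_t$, so the strategy of \cite{HSA-SIAM} may remain the easier one to implement. Remark~\ref{rem:old} shows that our argument certifies that strategy as well.

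\appendix
\section{Proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

If $\W$ is a $\delta$-lifting with first marginal $\Delta$ and $f:\X_1\to[0,1]$, then
\begin{equation}\label{eq:lift}
\Lim\big(\Delta(f)-\delta\big)\le\int_\R f\,d\W,
\end{equation}
because the complement of $\R$ contributes at most $\delta$ to $\W(f)=\Delta(f)$, and the right-hand side is nonnegative.

For $z=(x_1,x_2)\in\R$, let $\W_t(\cdot\mid z)$ and $I_t(z)$ be the averages of $\W_\T(\cdot\mid u_1,z)$ and $\mathcal U_v(u_1,z)$ over $u_1\sim\mu_t(x_1)$. Averaging APS2 shows that $\W_t(\cdot\mid z)$ is a $\delta$-lifting of $\T_1(\cdot\mid x_1,\mu_t(x_1))$ and $\T_2(\cdot\mid x_2,I_t(z))$.

\smallskip
\noindent\emph{Step 1: the policy.}
Let $A:=\{z\in\R:x_2\notin K_2\}$, and define
\[
\gamma_0:=\W_\pi(\cdot\cap\R),\qquad
\gamma_{t+1}:=\int_A\W_t(\cdot\cap\R\mid z)\,\gamma_t(dz),\qquad
g_t:=\gamma_t(\R\setminus A).
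\]
Apply (CD) to the $(x_2,u)$-marginal of the measure $\one_A(z)\,I_t(du\mid z)\,\gamma_t(dz)$, and call the resulting kernel $\nu_t(du\mid x_2)$. Integrating $\T_2(\cdot\mid x_2,u)$ against this marginal gives
\begin{equation}\label{eq:average}
\int_A\T_2(\cdot\mid x_2,\nu_t(x_2))\,\gamma_t(dz)=\int_A\T_2(\cdot\mid x_2,I_t(z))\,\gamma_t(dz).
\end{equation}
The policy $\nu=(\nu_0,\nu_1,\ldots)$ does not depend on $N$.

\smallskip
\noindent\emph{Step 2: the abstract side.}
Put $f_t:=\max(\one_{K_1},V_t)$ for $t\le N$, and $f_{N+1}:=0$. For $z\in A$ we have $x_1\notin K_1$ by APS1, so
\begin{equation}\label{eq:point}
f_t(x_1)=V_t(x_1)\le\int_\R f_{t+1}\,d\W_t(\cdot\mid z).
\end{equation}
The inequality is \eqref{eq:lift} for $t<N$, and both sides vanish for $t=N$. Integrating over $A$ and using $f_t\le1$ on $\R\setminus A$, we get
\begin{equation}\label{eq:abstract}
\gamma_t(f_t)\le g_t+\gamma_{t+1}(f_{t+1}).
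\end{equation}

\smallskip
\noindent\emph{Step 3: the concrete side.}
Let $J_t(x_2)$ be the probability that $\M_2$, started in $x_2$ at time $t$ and controlled by $\nu$, visits $K_2$ by time $N$. Put $J_{N+1}:=0$. For $t\le N$, the function $J_t$ equals $1$ on $K_2$ and $\int J_{t+1}\,d\T_2(\cdot\mid x_2,\nu_t(x_2))$ elsewhere. Since $\T_2(\cdot\mid x_2,I_t(z))$ is the second marginal of $\W_t(\cdot\mid z)$, equation \eqref{eq:average} gives
\begin{equation}\label{eq:concrete}
\gamma_t(J_t)=g_t+\int_A\int J_{t+1}\,d\W_t(\cdot\mid z)\,\gamma_t(dz)\ \ge\ g_t+\gamma_{t+1}(J_{t+1}).
\end{equation}

Summing \eqref{eq:abstract} and \eqref{eq:concrete} over $t=0,\ldots,N$ gives the two middle inequalities in
\begin{equation}\label{eq:chain}
r(V_0)\le\gamma_0(f_0)\le\sum_{t=0}^N g_t\le\gamma_0(J_0)\le\pi_2(J_0)=\mathbb P_{\nu\times\M_2}(\lozenge^{\le N}K).
\end{equation}
The first inequality is \eqref{eq:lift} for $\W_\pi$. The last holds because $\W_\pi$ has second marginal $\pi_2$. \qed

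\begin{remark}\label{rem:old}
Under the strategy of \cite{HSA-SIAM}, the pair $(x_1,x_2)$ starts with law $\W_\pi$ and moves according to $\W_t$ while it is in $\R$. Then $g_t$ is the probability that the pair stays in $\R$ up to time $t$ and $x_2$ first enters $K_2$ at time $t$. These events are disjoint, so the first two inequalities of \eqref{eq:chain} give the same bound for that strategy.
\end{remark}

\subsection*{Proof of Corollaries~\ref{cor:infinite} and~\ref{cor:eps}}

The operator $\Op_\delta^\mu$ is monotone and $\Op_\delta^\mu(0)\ge0$, so its iterates from $0$ increase to a limit $V$. By Theorem~\ref{thm:main}, one policy $\nu$ satisfies $\mathbb P_{\nu\times\M_2}(\lozenge K)\ge r\big((\Op_\delta^\mu)^N(0)\big)$ for every $N$. The right-hand side tends to $r(V)$ by monotone convergence and continuity of $\Lim$. This proves Corollary~\ref{cor:infinite}.

The assumption $\eps=0$ was used only to show that $x_1\notin K_1$ on $A$. This remains true for $K_1=h_1^{-1}(K^\eps)$: if $(x_1,x_2)\in\R$ and $h_1(x_1)\in K^\eps$, then $h_2(x_2)\in K$ by APS1. This proves Corollary~\ref{cor:eps}. \qed

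\subsection*{Proof of Theorem~\ref{thm:logic}}

\noindent\emph{(a)} We repeat the proof of Theorem~\ref{thm:main} with $(x_2,q)$ as the concrete state, where $q$ is the DFA location after the current output has been read. Put $\tau_2(q,x_2):=\tau(q,\Lab(h_2(x_2)))$. The kernel $\tilde\T_2(\cdot\mid x_2,q,u)$ of this process is the image of $\T_2(\cdot\mid x_2,u)$ under $x_2'\mapsto(x_2',\tau_2(q,x_2'))$. Its initial law $\tilde\pi_2$ is the image of $\pi_2$ under the same map with $q=q_0$. The target is $\X_2\times F$, and reaching it implies $\omega\models\psi$.

Replace $\R$ by $\R\times Q$, so that $A=\R\times(Q\setminus F)$. For $z=(x_1,x_2,q)\in\R\times Q$, define $\W_t(\cdot\mid z)$ and $I_t(z)$ by averaging over $u_1\sim\mu_t(x_1,q)$. Let $\tilde\W_t(\cdot\mid z)$ be the image of $\W_t(\cdot\mid z)$ under
\[
(x_1',x_2')\mapsto(x_1',x_2',\tau_2(q,x_2')),
\]
and let $\tilde\W_\pi$ be the image of $\W_\pi$ under the same map with $q=q_0$. Their marginals on $\X_2\times Q$ are $\tilde\T_2(\cdot\mid x_2,q,I_t(z))$ and $\tilde\pi_2$.

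Steps 1 and 3 and the last inequality of \eqref{eq:chain} use only these marginal identities, so they hold with $\tilde\W_t$ and $\tilde\W_\pi$. Step 1 yields kernels $\nu_t(du\mid x_2,q)$, which define a strategy $\Ca$ independent of $N$.

It remains to check \eqref{eq:point} and the first inequality of \eqref{eq:chain} for $f_t(x_1,q):=\max(\one_F(q),V_t(x_1,q))$ and $f_{N+1}:=0$. If $(x_1',x_2')\in\R$, then $\tau_2(q,x_2')\in\bar\tau(q,x_1')$ by APS1. Hence
\[
\underline{V_t}(x_1',q)\le f_t\big(x_1',\tau_2(q,x_2')\big)\qquad(t\le N).
\]
Together with \eqref{eq:lift}, this gives for $z\in A$ and $t<N$
\[
f_t(x_1,q)=V_t(x_1,q)\le\int_\R\underline{V_{t+1}}(\cdot,q)\,d\W_t(\cdot\mid z)\le\int_{\R\times Q}f_{t+1}\,d\tilde\W_t(\cdot\mid z).
\]
For $t=N$ we have $f_N=0$ on $A$. In the same way,
\[
r^{\eps,\delta}(V_0)\le\int_\R\underline{V_0}(\cdot,q_0)\,d\W_\pi\le\gamma_0(f_0).
\]
Thus \eqref{eq:chain} holds, and $\X_2\times F$ is reached by time $N$ with probability at least $r^{\eps,\delta}(V_0)$.

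\smallskip
\noindent\emph{(b)} The operator $\Op_{\eps,\delta}^\mu$ is monotone, so the functions $V^n:=(\Op_{\eps,\delta}^\mu)^n(0)$ increase to $V$. A minimum over a finite set commutes with limits, so $\underline{V^n}$ increases to $\underline V$. Now let $N\to\infty$ in (a) and use monotone convergence.

\smallskip
\noindent\emph{(c)} Let $V$ be a fixed point and put $c_n:=(1-\delta)^n$. We show by induction that
\[
V\le(1-c_n)V^n+c_n .
\]
For $n=0$ this says $V\le1$. Assume it for $n$. The map $a\mapsto(1-c_n)a+c_n$ is nondecreasing and fixes $1$, so $\underline V\le(1-c_n)\underline{V^n}+c_n$. Integrating against $P:=\T_1(\cdot\mid x_1,\mu(x_1,q))$ gives
\begin{align*}
P\big(\underline V(\cdot,q)\big)-\delta
&\le(1-c_n)\Big(P\big(\underline{V^n}(\cdot,q)\big)-\delta\Big)+c_n(1-\delta)\\
&\le(1-c_n)V^{n+1}(x_1,q)+c_{n+1}\\
&\le(1-c_{n+1})V^{n+1}(x_1,q)+c_{n+1}.
\end{align*}
The last expression is nonnegative. It therefore also bounds $\Lim$ of the left-hand side, which is $V(x_1,q)$. This completes the induction.

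Since $\delta>0$, we have $c_n\to0$ and hence $V\le\lim_nV^n$. The claim follows from (b), because $r^{\eps,\delta}$ is monotone. \qed

\end{document}
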